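# Count Frontiers without Half-Normality: Minimax Rates for the Frontier Level under Arbitrary Known Exposures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately the level of a Poisson stochastic frontier can be estimated when inefficiency is not assumed half-normal. Jasiak, MacKenzie and Tuvaandorj (2025) use that assumption to locate a digital usage frontier for Canadian firms. We assume instead a common unknown inefficiency density that, near zero, is bounded above and below and has $r\ge0$ bounded derivatives. The regression index is bounded, and firms have arbitrary known exposures. For every sample size and every list of exposures, we prove an explicit lower bound by perturbing the half-normal law itself. The bound is attained up to a constant if the slopes are known, or if their estimation error is smaller than the bound by a power of $n$. It involves a logarithmic integral in which the contributions of different size strata add. The rate is $(\log\log n/\log n)^{2r+2}$ for unit exposures and $n^{-(r+1)/(2r+3)}$ under Zipf's law. With power-law exposures and known slopes, root-$n$ accuracy is possible exactly when the tail index is at most $1/2$.

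## 1 Introduction

A firm may use few digital tools because little is feasible for firms of its type, or because it falls short of what is feasible. Stochastic frontier analysis is meant to separate these explanations. Average usage cannot do so, since a higher frontier combined with greater inefficiency leaves the average unchanged.

Jasiak, MacKenzie and Tuvaandorj (2025), hereafter JMT, make the separation with the Poisson–half-normal model of Fé and Hofler (2013). Their outcome is the Business Digital Usage Score (BDUS), a count of technologies adopted. This study determines how far such an analysis can be freed from half-normality. We allow any estimator, and we also allow richer data. A survey could record intensity of use, so that counts scale with firm size, and it could oversample large firms. We represent these choices by a known exposure for each firm.

Our contribution is a formula for the minimax error that holds for all exposures and all integer orders of smoothness, with constants that do not depend on the design. Firms of different sizes reveal the inefficiency distribution at different frequencies. The lower bound must therefore hide one perturbation from all size classes at once, and the upper bound must combine them.

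The frontier literature has concentrated on additive noise. Hall and Simar (2002) study small noise, while Goldenshluger and Tsybakov (2004) and Kneip, Simar and Van Keilegom (2015) obtain logarithmic rates for Gaussian noise. Brunel, Klusowski and Yang (2021) treat convex supports and leave a gap between their bounds. For noise with a polynomially decaying Fourier transform, Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006) find optimal rates for locating a jump. Their exponents reappear in our power-law example.

For Poisson mixtures, Hengartner (1997) and Roueff and Rydén (2005) show that estimation of the mixing density is governed by $\log n/\log\log n$. Fathallah (2026) studies that problem with a common growing exposure. Delaigle and Meister (2008) estimate densities under heteroscedastic errors, and we borrow their weighting of observations frequency by frequency.

Our proofs use several established ideas. Bounds for analytic functions that are small on an arc appear in Borwein and Erdélyi (1997). Tangent discs are used for mixture problems by Polyanskiy, Suresh and Wu (2017) and by Jana, Polyanskiy and Wu (2020), who pair them with minimum-distance estimation. Moment matching follows Lepski, Nemirovski and Spokoiny (1999). Logarithmic integrals and Blaschke products are classical tools of Szegő–Krein and Müntz theory. We know of no earlier matching bounds for an endpoint under arbitrary heterogeneous exposures.

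Section 2 sets out the model and constructs an index of the design. Section 3 states the two bounds, Section 4 evaluates them for particular surveys, and Section 5 concludes. Appendix A contains the proofs.

## 2 Model Description and Index Construction

### 2.1 Count Frontier Model

We observe independent counts with
$$
y_i\mid u_i\sim\mathrm{Poisson}\big(m_i\exp(\alpha+x_i'\beta-u_i)\big),\qquad i=1,\dots,n.
$$
The regressors $x_i$ and exposures $m_i>0$ are fixed and known. The target is the frontier level $\alpha$. The JMT model has $m_i=1$ and half-normal $u_i$. Fix an integer $r\ge0$ and positive constants $D,C_l,C_u$.

**Assumption 1.**

(a) $|\alpha|\le D$ and $\max_i|x_i'\beta|\le D$.

(b) The $u_i$ are i.i.d. with density $g\in\mathcal G_r$. Here $\mathcal G_r$ consists of the densities on $[0,\infty)$ that satisfy $g\ge C_l$ and $|g^{(q)}|\le C_u$ on $[0,1]$ for $0\le q\le r$.

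For $r=0$ no continuity is required. We write $P_{\alpha,\beta,g}$ for the law of the sample. Fixed survey weights do not change this law, so the lower bound covers all survey-weighted procedures.

### 2.2 Resolution Index

A count with exposure $m$ measures efficiency with noise of order $m^{-1/2}$. The effective number of firms at frequency $\omega$ is
$$
I(\omega)=\sum_{i=1}^n e^{-\omega^2/m_i}.
$$
We construct three numbers from the exposures:

- $R_n$ is the unique positive solution of
$$
\int_0^1\log\Big(1+\frac{I(Rt)}{R^{2r+1}}\Big)dt=1. \tag{2.1}
$$
The left side decreases continuously from infinity to zero.
- $K_n$ is the largest integer $k\ge1$ with $\sum_i\min(1,m_i/k)^k\ge e^k$, or $0$ if there is none. It counts the estimable moments and matters when counts are small. Note that $K_n\le\log n$.
- $T_n$ is the largest $T\ge1$ with $\sum_{i:\,m_i\ge T^2}\min(\sqrt{m_i},T^{r+1})\ge T^{2r+2}$, or $1$ if there is none. It measures the information in very large counts.

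The resolution index and the associated rate are
$$
A_n=\max\{R_n,K_n^2,T_n\},\qquad \delta_n=A_n^{-(r+1)}.
$$

## 3 Estimation Limits: Lower Bound and Attainability

**Indistinguishable Frontiers.** The first proposition constructs a rival to any half-normal, exponential or truncated normal specification.

**Proposition 3.1 (Lower Bound).** *Let Assumption 1(a) hold, and let the density $g_0$ be positive and infinitely differentiable on $[0,\infty)$. There are $c,C>0$, depending only on $(g_0,r,D)$, such that for every design and every $0<\Delta\le c\delta_n$ some density $g_1$ satisfies:*

1. *$|g_1^{(q)}-g_0^{(q)}|\le C\Delta/\delta_n$ on $[0,1]$ for $0\le q\le r$;*
2. *$\chi^2(P_{\alpha-\Delta,\beta,g_1}\,\|\,P_{\alpha,\beta,g_0})\le C\Delta/\delta_n$;*
3. *$\int e^{-j(u+\Delta)}g_1(u)du=\int e^{-ju}g_0(u)du$ for all integers $0\le j\le3\sqrt{A_n}$.*

The proof is in Appendix A.2. Suppose that $g_0$ satisfies the inequalities defining $\mathcal G_r$ strictly and that $\alpha\ge-D/2$. Take $\Delta$ to be a small enough multiple of $\delta_n$. Then both models satisfy Assumption 1, and their total variation distance is at most $0.1$. Three consequences follow, even if $\beta$ is known.

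- Every estimator of $\alpha$ errs by at least $\Delta/2$ with probability at least $0.45$ under one of the two models.
- An interval with 95% coverage throughout Assumption 1 contains both levels with probability at least $0.8$ under $g_0$. Its expected length is thus at least $0.8\Delta$, even when inefficiency is exactly half-normal.
- By part 3, the two mean efficiencies $\mathrm E[e^{-u}]$ differ by the factor $e^\Delta$. Mean efficiency therefore obeys a lower bound of the same order.

**Attainability.** The second proposition shows that no larger bound holds for any design when the slopes are known.

**Proposition 3.2 (Upper Bound).** *Fix $\epsilon,\zeta\in(0,1)$, and let $\hat\beta$ be any estimator, possibly computed from the same sample. For every design there is an estimator $\hat\alpha$ such that, whenever Assumption 1 holds,*
$$
P\big(|\hat\alpha-\alpha|>C\delta_n\big)\le\epsilon+P\Big(\max_i|x_i'(\hat\beta-\beta)|>n^{-\zeta}\delta_n\Big).
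$$
*The constant $C$ depends only on $(r,D,C_l,C_u,\epsilon,\zeta)$.*

The proof is in Appendix A.3. With known slopes the last term is zero, so $\delta_n$ is the minimax rate in probability.

**Estimated Slopes.** Suppose that the regressors are bounded and of fixed dimension, and that $m_i\ge1$. Suppose also that the survey weights and the eigenvalues of $n^{-1}\sum_i(1,x_i')'(1,x_i')$ are bounded above and away from zero. The ratio $y_i/m_i$ has bounded variance and mean $\exp(\alpha^*+x_i'\beta)$, where $\alpha^*=\alpha+\log\mathrm E[e^{-u}]$ is bounded.

Fit this mean by weighted Poisson pseudo-likelihood (Gourieroux, Monfort and Trognon, 1984). The averaged objective is concave, and its Hessian is nonrandom and uniformly negative definite near the truth. Its score at the truth has mean zero and variance $O(1/n)$. Hence $\hat\beta-\beta=O_p(n^{-1/2})$ uniformly. Under these conditions, $\delta_n$ remains the minimax rate with unknown slopes whenever $\delta_n\ge n^{-1/2+2\zeta}$ for some $\zeta>0$.

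## 4 Results for Survey Designs

Table 1 evaluates the rate for two families of exposures. The calculations are in Appendix A.4.

**Table 1: Minimax Rates for the Frontier Level**

| Exposures | Range | Order of $\delta_n$ |
|---|---|---|
| $m_i=m$ | $1\le m\le\log n$ | $\big(\log(e\log n/m)/\log n\big)^{2r+2}$ |
| $m_i=m$ | $\log n\le m\le n^{1/(r+1)}$ | $(m\log^3n)^{-(r+1)/2}$ |
| $m_i=(n/i)^{1/\gamma}$ | $\gamma>1/2$ | $n^{-(r+1)/(2r+2\gamma+1)}$ |
| $m_i=(n/i)^{1/\gamma}$ | $\gamma=1/2$ | $n^{-1/2}$ if $r=0$; $(n\log n)^{-1/2}$ if $r\ge1$ |
| $m_i=(n/i)^{1/\gamma}$ | $0<\gamma<1/2$ | $n^{-1/(2\gamma+1)}$ |

*Notes:* All rows assume Assumption 1 and known slopes. Rows 1 and 3 also hold with unknown slopes under the conditions at the end of Section 3.

### 4.1 The BDUS Frontier

For the JMT model without half-normality, the rate is $(\log\log n/\log n)^{2r+2}$. No finite order of smoothness restores a polynomial rate. To illustrate how slowly information accumulates, take $m=5$, a typical BDUS value. Then $K_n=6$ for the 8,377 sampled firms, and $K_n=8$ for a census of all 179,657.

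One might instead model the ten BDUS items as conditionally independent binary responses with probabilities proportional to $e^{\alpha-u_i}$. Their joint law then depends on only ten moments of $e^{\alpha-u_i}$. Part 3 of Proposition 3.1, applied to any design with $A_n\ge12$, shows that $\alpha$ is not identified in that model.

### 4.2 Counts That Scale with Firm Size

Firm sizes are often described by Zipf's law, $\gamma=1$ (Axtell, 2001). If exposure is proportional to size, the rate becomes $n^{-(r+1)/(2r+3)}$. For every $r$, root-$n$ accuracy requires $\gamma\le1/2$.

When $\gamma>1/2$ and slopes are known, the largest $O(n^{(2r+1)/(2r+2\gamma+1)})$ firms already attain the rate. Under Zipf's law with $r=0$, a take-all stratum of order $n^{1/3}$ firms matches a census of $n$ firms up to a constant.

### 4.3 Pooling across Size Strata

The best single stratum does not always determine the rate. Take $L$ strata, and put $a=256^L$ and $J_l=4^{L+l}$. Let stratum $l$ contain $\lceil e^{J_l}\rceil$ firms with exposure $a^2/J_l^3$, for $l=1,\dots,L$.

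As $L\to\infty$, each stratum alone has resolution of order $a$. Squaring its number of firms would not change that order. Yet the pooled sample has $R_n\ge3La/16$, so the resolutions add. Pooling improves on the best stratum by a factor of at least order $L^{r+1}\asymp(\log\log n)^{r+1}$. The integral in (2.1) records this effect.

## 5 Conclusion

This paper determines what can be learned about the level of a count frontier under Assumption 1. With unit exposures, any polynomial precision comes from restrictions beyond finite smoothness, such as half-normality. Counts that scale with firm size can restore polynomial precision, and the resolution index gives the gain for any list of exposures.

#### Limitations

The constants are not explicit and depend on $g_0$, so the bounds are not a numerical assessment of JMT's fitted model, whose inefficiency scale is close to zero. The upper bound uses Poisson sampling, a common inefficiency law and known class constants. We do not determine the rate when unknown slopes fail the accuracy condition of Proposition 3.2. Two of our three estimators minimize over a class of densities, and we make no claim about their computational cost. JMT's debiased Lasso results are not affected.

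## A Technical Appendix

### A.1 Notation

Put $\mu_i=m_ie^{x_i'\beta+D}$, $\theta=e^{\alpha-D}$ and $\lambda_i=\theta e^{-u_i}$. Then
$$
y_i\mid\lambda_i\sim\mathrm{Poisson}(\mu_i\lambda_i),\qquad m_i\le\mu_i\le e^{2D}m_i,\qquad e^{-2D}\le\theta\le1.
$$
Write $\mathcal Lf(s)=\int_0^\infty e^{-st}f(t)dt$. Norms and convolutions are taken on $[0,\infty)$. The constants $c,C$ may change between lines but never depend on the design. We repeatedly use $\mathrm E[z^y]=e^{a(z-1)}$ for $y\sim\mathrm{Poisson}(a)$.

### A.2 Proof of Proposition 3.1

We begin with a lemma on the filter that generates the perturbation. Let $d=r+2$.

**Lemma A.1.** *Let $\Pi(s)=\prod_j(s-z_j)/(s+p_j)$ be a finite nonempty product with $z_j\ge0$ and $p_j\ge z_j+2d$. Put $S=\sum_j(z_j+p_j)$. Each factor has modulus at most one on $\operatorname{Re}s\ge-d$. Moreover $1-\Pi=\mathcal L\kappa$ for a real smooth function $\kappa$ with*
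$$
|\kappa^{(q)}(t)|\le CS^{q+1}e^{-dt}\quad(0\le q\le r),\qquad \|e^t\kappa\|_2^2\le CS.
$$

*Proof.* We have $|s-z_j|\le|s+p_j|$ whenever $\operatorname{Re}s\ge(z_j-p_j)/2$, which gives the first claim. Each factor equals $1-(z_j+p_j)/(s+p_j)$. Hence $|1-\Pi(s)|\le\min(2,S/|\operatorname{Im}s|)$ on $\operatorname{Re}s\ge-d$, and $|\Pi(s)|\le e$ on $|s|=2S$.

The rational function $1-\Pi$ vanishes at infinity, and its poles lie in $[-S,-2d]$. It is therefore the transform of
$$
\kappa(t)=\frac1{2\pi\mathrm i}\oint(1-\Pi(s))e^{st}ds,
$$
where the contour bounds $\{|s|\le2S,\ \operatorname{Re}s\le-d\}$. Differentiation under the integral gives the pointwise bounds. Plancherel's identity on $\operatorname{Re}s=-1$ gives the norm bound. ∎

The proof of the proposition has four steps.

**Step 1: Choice of the filter.** Set $A=2A_n$, $V=A^{r+1}$, $k=\lfloor\sqrt A\rfloor+1$ and $\ell(\omega)=\log(1+I(\omega)/A^{2r+1})$. Since $A>R_n$, $k>K_n$ and $A>T_n$,
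$$
\int_0^A\ell\le A,\qquad \sum_i\min(1,m_i/k)^k<e^k,\qquad \sum_{m_i\ge A^2}\min(\sqrt{m_i},V)<V^2. \tag{A.1}
$$
As $\ell$ is decreasing, $\ell(A)\le1$, so $I(A)\le2A^{2r+1}$. As $e^{-k/m}\le\min(1,m/k)$, we also have $I(k)<e^k$.

Let $\omega_l=2^lk$ for $0\le l\le L$, where $L$ is the first index with $\omega_L\ge A$. Then $L\le k$ and $\omega_L\le2A$. Define
$$
a_0=3k,\qquad a_l=\ell(\omega_l)+L-l\quad(1\le l\le L).
$$
These numbers satisfy
$$
a_l\le3k,\qquad \sum_{l\ge0}a_l\omega_l\le20A,\qquad \sum_{l\ge1}e^{-a_l}I(\omega_l)\le2A^{2r+1}. \tag{A.2}
$$
The first bound uses $\ell(k)\le k+1$. The second adds the bounds $3k^2\le12A$, $\sum_{l\ge1}\omega_l\ell(\omega_l)\le2\int_0^{2A}\ell\le4A$ and $\sum_l(L-l)\omega_l\le4A$. The third is a geometric sum.

Apply Lemma A.1 to
$$
\Pi(s)=\prod_{j=0}^{3k}\frac{s-j}{s+j+2d}\ \prod_{l=0}^L\Big(\frac{s}{s+2d+50\omega_l}\Big)^{\lfloor a_l\rfloor}.
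$$
By (A.2), $S\le CA$.

**Step 2: Construction of $g_1$.** Let $b=e^{-D}/2$ and $u(t)=-\log(1-b+be^{-t})$. This function maps $[0,\infty)$ onto $[0,u_*)$, where $u_*\le\log2$, and $1/u'(t)=1+(b^{-1}-1)e^t$. The part of $g_0$ on $[0,u_*)$ becomes
$$
f(t)=g_0(u(t))u'(t)\asymp e^{-t}.
$$
Define $\tau$ by $u(\tau)=\Delta$. Then $\tau\asymp\Delta$, and a small $c$ makes $\tau V$ as small as needed. In particular $\tau V\le1$ and $\tau\|\kappa\|_\infty\le1/2$.

By contraction, the equation $\psi-\kappa*\psi=f$ on $[0,\tau]$ has a solution with $\|\psi\|_\infty\le C$. Extend $\psi$ by zero, and put $\nu=\psi-\kappa*\psi$ on $[0,\infty)$. Then $\nu=f$ on $[0,\tau]$ and $\mathcal L\nu=\Pi\,\mathcal L\psi$. The zeros of $\Pi$ give
$$
\int e^{-jt}\nu(t)dt=0,\qquad j=0,\dots,3k. \tag{A.3}
$$
Lemma A.1 and Young's inequality give
$$
\|e^t(\kappa*\psi)\|_2+\|\nu\|_1\le C\tau\sqrt A,\qquad |\nu^{(q)}(t)|\le C\tau A^{q+1}e^{-dt}\quad(t>\tau,\ q\le r). \tag{A.4}
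$$

Let $\tilde\nu(u(t))=\nu(t)/u'(t)$, and let $\tilde\nu=0$ on $[u_*,\infty)$. For $t>\tau$ and $q\le r$, the $q$th derivative of $\tilde\nu$ is bounded by $C\tau A^{q+1}e^{(q+1-d)t}$. This is at most $C\tau V$ and tends to zero as $u\uparrow u_*$. Hence $\tilde\nu$ is $r$ times continuously differentiable on $(\Delta,\infty)$. Set
$$
g_1(u)=g_0(u+\Delta)-\tilde\nu(u+\Delta),\qquad u>0,
$$
and extend it continuously to zero. It is nonnegative because $g_0$ is bounded below on $[0,u_*]$, and it satisfies part 1. Since $\tilde\nu=g_0$ on $[0,\Delta]$ and $e^{-u(t)}$ is affine in $e^{-t}$, (A.3) gives part 3. The case $j=0$ shows that $g_1$ integrates to one.

**Step 3: The divergence for one firm.** Let $\chi^2(m)$ denote the divergence between the two laws of a count with exposure $m$. Take a finitely supported real function $\phi$ with $\mathrm E[\phi(y)^2]\le1$ under $(\alpha,g_0)$. Let $\Phi(t)$ and $W(t)$ be the means of $\phi(y)$ and $\phi(y)^2$ in that model given $u=u(t)$. Then
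$$
\int We^{-t}dt\le C,\qquad \chi^2(m)=\sup_\phi\Big(\int\Phi\nu\Big)^2.
$$

We can write $\Phi(t)=Q(e^{-t})$ with $Q$ entire. The likelihood ratio of a complex Poisson mean $a+z$ against $a>0$ has second absolute moment $e^{|z|^2/a}$. Since $\mu\theta b^2\le m/4$ and $e^{-u(t)}\ge1/2$, Cauchy–Schwarz gives
$$
|Q(e^{-t}+z)|^2\le W(t)e^{m|z|^2/2}\quad(z\in\mathbb C),\qquad |\Phi(t+z)|^2\le W(t)e^{2m|z|^2}\quad(|z|\le1). \tag{A.5}
$$
We derive three bounds.

*(i) All exposures.* Average (A.5) over base points within $\min(1,m^{-1/2})$ of $t$. This gives $\Phi(t)^2\le C(1+\sqrt m)$ for $t\le1$. Also $\int\Phi^2e^{-t}\le C$. Therefore
$$
\Big(\int\Phi\psi\Big)^2\le C\tau\int_0^\tau\Phi^2\le C\tau\min\{1,\tau(1+\sqrt m)\}.
$$
Bounding the contribution of $\kappa*\psi$ by (A.4), we obtain
$$
\chi^2(m)\le C\tau^2\{A+\min(\sqrt m,1/\tau)\}. \tag{A.6}
$$

*(ii) Exposures $m<A^2$.* We claim that for every $l$,
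$$
\chi^2(m)\le C\tau^2A\exp\{-5\min(a_l,\omega_l^2/m)\}. \tag{A.7}
$$
Let $J=\lfloor\min(a_l,\omega_l^2/m)\rfloor$. If $J=0$, use (A.6). Otherwise apply Cauchy's estimate with radius $J/(3\omega_l)$, which is at most one by (A.2). It gives
$$
|\Phi^{(J)}(t)|^2\le(3\omega_l)^{2J}e^{2J/9}W(t).
$$
Let $\nu_j$ be the $j$-fold primitive of $\nu$ starting from zero. For $j\le J$ its transform is $s^{-j}\Pi\,\mathcal L\psi$. The factor $s^{-j}\Pi$ has no pole at zero, so $\nu_j$ decays faster than $e^{-dt}$. At $s=-1+\mathrm i\xi$ we have $|\mathcal L\psi|\le C\tau$ and $|s^{-J}\Pi|\le|50\omega_l+\mathrm i\xi|^{-J}$. Plancherel's identity gives $\|e^t\nu_J\|_2^2\le C\tau^2(50\omega_l)^{1-2J}$.

The derivatives of $\Phi$ are bounded, so integration by parts has no boundary terms. Thus
$$
\Big(\int\Phi\nu\Big)^2=\Big(\int\Phi^{(J)}\nu_J\Big)^2\le C\tau^2\omega_l\big[(3/50)^2e^{2/9}\big]^J.
$$
The bracket is smaller than $e^{-5}$, which proves (A.7).

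*(iii) Exposures $m\le k$.* Choose $t_*$ with $W(t_*)\le C$. Expand $Q$ at $e^{-t_*}$ to degree $3k$. By (A.3), the Taylor polynomial contributes nothing to $\int\Phi\nu$. Cauchy's estimate with radius $\rho=2\sqrt{k/m}\ge2$ bounds the remainder on $[0,1]$ by $Ce^k\rho^{-3k}$. With (A.4),
$$
\chi^2(m)\le C\tau^2A\,e^{2k}\Big(\frac m{4k}\Big)^{3k}\le C\tau^2A\,e^{-k}\Big(\frac mk\Big)^k. \tag{A.8}
$$

**Step 4: Summation over firms.** By (A.8) and (A.1), the firms with $m_i\le k$ contribute at most $C\tau^2A$ in total. For $m_i\ge A^2$, (A.6) gives $\chi^2(m_i)\le C(\tau/V)\min(\sqrt{m_i},V)$. By (A.1), these firms contribute at most $C\tau V$.

Now let $k<m_i<A^2$, so that $\omega_0^2/m_i<a_0$. Suppose there is a first $l\ge1$ with $\omega_l^2/m_i>a_l$. Using (A.7) at both $l$ and $l-1$ gives an exponent of at least
$$
\max\Big\{5a_l,\frac{5\omega_l^2}{4m_i}\Big\}\ge a_l+\frac{\omega_l^2}{m_i}.
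$$
If there is no such $l$, then (A.7) at $L$ gives an exponent of at least $A^2/m_i$. By (A.2), these firms contribute at most
$$
C\tau^2A\Big(I(A)+\sum_{l\ge1}e^{-a_l}I(\omega_l)\Big)\le C\tau^2V^2.
$$
By independence, the divergence for the whole sample is at most $e^{C\tau V}-1\le C\Delta/\delta_n$. This proves part 2. ∎

### A.3 Proof of Proposition 3.2

Call a pair $(\alpha,g)\in[-D,D]\times\mathcal G_r$ a candidate. It determines $\theta$, the function $M(z)=\mathrm E[e^{z\lambda}]$, and the density of $\theta-\lambda$, which in this subsection we denote by $f$. Thus $M(z)=e^{\theta z}\mathcal Lf(z)$.

On $[0,e^{-2D}/2]$, the density $f$ is bounded below, and its derivatives up to order $r$ are bounded. Taylor's formula gives, for $0\le q\le r$ and $\operatorname{Re}z>0$,
$$
\mathcal Lf(z)=\sum_{j=1}^qf^{(j-1)}(0)z^{-j}+O\big((\operatorname{Re}z)^{-q-1}\big),\qquad \mathcal Lf(s)\ge c/s\quad(s\ge1). \tag{A.9}
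$$
The mass outside that interval contributes at most $e^{-c\operatorname{Re}z}$, which the remainder absorbs.

For $R>0$, consider the circle $z=R(1-e^{\mathrm i\varphi})$, $|\varphi|\le\pi$. Write $\langle\cdot\rangle$ for the average over $\varphi$, and let $h=1-\cos\varphi$. Then $\operatorname{Re}z=Rh$, $|z|^2=2R^2h$ and $|z|\le R|\varphi|$. The next lemma shows that candidates with separated endpoints cannot have transforms that are too close on this circle.

**Lemma A.2.** *There is $C_0\ge1$ with the following property. Let $R\ge C_0$, and let two candidates satisfy $\Delta:=\theta_0-\theta_1\ge C_0R^{-r-1}$. Put $F(z)=e^{-\theta_0z}(M_0(z)-M_1(z))$. Then some function $G$ on the circle satisfies*
$$
0\le G\le1,\qquad G\le CR^{r+1}h^{1/2}|F|,\qquad \langle\log G\rangle\ge-C.
$$

*Proof.* We have $F=\mathcal Lf_0-e^{-\Delta z}\mathcal Lf_1$. We first find $\Lambda\ge R^{-r-1}$ such that
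$$
|F|\le C_1\Lambda h^{-r-1}\text{ on the circle},\qquad \max_{[R/2,3R/2]}|F|\ge c\Lambda. \tag{A.10}
$$

*Case 1: $\Delta R\ge C_2$, for a large constant $C_2$.* By (A.9) with $q=0$, we have $F(R)\ge c/R$ and $|F|\le C/(Rh)$. Take $\Lambda=1/R$. If $r=0$, choosing $C_0\ge C_2$ makes this the only case.

*Case 2: $r\ge1$ and $\Delta R\le c_2$, for a small constant $c_2$.* Let $d_j=f_0^{(j-1)}(0)-f_1^{(j-1)}(0)$ and $\Lambda=\Delta+\sum_{j=1}^r|d_j|R^{-j}$. By (A.9),
$$
F(z)=\sum_{j=1}^rd_jz^{-j}+(1-e^{-\Delta z})\mathcal Lf_1(z)+O\big((\operatorname{Re}z)^{-r-1}\big).
$$
The middle term is at most $C\Delta/h$ on the circle, so the first half of (A.10) holds. On $[R/2,3R/2]$,
$$
F(z)=\Delta f_1(0)+\sum_{j=1}^rd_jz^{-j}+O\big(\Lambda(c_2+1/C_0)\big).
$$
The main term is a polynomial of degree at most $r$ in $R/z$. By equivalence of norms, its maximum modulus is at least $c\Lambda$. This dominates the error for small $c_2$ and large $C_0$.

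*Case 3: $r\ge1$ and $c_2<\Delta R<C_2$.* For large $C_0$, (A.9) with $q=1$ gives
$$
RF(R)-\tfrac R2F(\tfrac R2)=f_1(0)(e^{-\Delta R/2}-e^{-\Delta R})+O(1/R)\ge c.
$$
Again take $\Lambda=1/R$.

Now set $G=h^{r+1}|F|/(C_1\Lambda)$. The first two claims follow from (A.10) and $h\le2$. At a point of $[R/2,3R/2]$, the Poisson kernel of the disc lies between $1/3$ and $3$. Since $\log|F|$ is subharmonic and $\log G\le0$,
$$
\log(c\Lambda)\le\log(C_1\Lambda)+\tfrac13\langle\log G\rangle+3(r+1)\langle|\log h|\rangle.
$$
The last average is a finite absolute constant, which proves the third claim. ∎

We turn to the proposition. It suffices to estimate $\theta$, since we can project onto $[e^{-2D},1]$ and take logarithms. We may assume that $A_n$ exceeds any given constant, because otherwise $\hat\alpha=0$ works. Below, $B$ is a large constant that is fixed before this threshold.

Let $\eta=n^{-\zeta}\delta_n$, $\hat\mu_i=m_ie^{x_i'\hat\beta+D}$ and $\mathcal E=\{\max_i|\log(\hat\mu_i/\mu_i)|\le\eta\}$. Put $Y_i(z)=(1+z/\mu_i)^{y_i}$, and define $\hat Y_i(z)$ with $\hat\mu_i$ in place of $\mu_i$. For $\operatorname{Re}z\ge0$,
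$$
\mathrm E\,Y_i(z)=M(z),\qquad \mathrm E|Y_i(z)|^2\le e^{|z|^2/m_i}M(2\operatorname{Re}z), \tag{A.11}
$$
$$
\mathrm E\big[1_{\mathcal E}|\hat Y_i(z)-Y_i(z)|\big]\le(e^{2\eta|z|}-1)\,e^{|z|^2/(2m_i)}M(\operatorname{Re}z). \tag{A.12}
$$
For (A.12), note that on $\mathcal E$ the difference is at most $(|1+z/\mu_i|+2\eta|z|/\mu_i)^{y_i}-|1+z/\mu_i|^{y_i}$. Then take expectations and use $|\mu+z|-\mu\le\operatorname{Re}z+|z|^2/(2\mu)$.

There is one step for each term in $A_n$. In the first two, we select a candidate whose criterion is within one of the infimum. The criteria are continuous in $\theta$ and in the law of $\lambda$, so the selection can be made measurably from a countable dense set.

**Step 1: $A_n=R_n$.** Use the circle with $R=\sqrt\zeta R_n/(\pi B)$. For $z$ on it, define
$$
\omega=|z|/\sqrt\zeta,\qquad w_i=e^{-\omega^2/m_i}/I(\omega),\qquad H=\min\{I(\omega),n^\zeta R_n^{2r+1}\}.
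$$
The criterion for a candidate $(\theta,M)$ is
$$
\Big\langle\sqrt{HRh}\;e^{-\theta Rh}\Big|\sum_iw_i\hat Y_i(z)-M(z)\Big|\Big\rangle.
$$

We bound its expectation on $\mathcal E$ at the truth. By (A.11) and (A.9), the variance of $\sum_iw_iY_i(z)$ is at most $Ce^{2\theta Rh}/(RhI(\omega))$. Sampling noise therefore contributes at most $C$. For the slope error, concavity gives $\sum_iw_ie^{|z|^2/(2m_i)}\le(n/I(\omega))^{\zeta/2}$. Also $\sqrt H\,(n/I(\omega))^{\zeta/2}\le n^\zeta R_n^{r+1/2}$. Since $\eta|z|\le2$, (A.12) and (A.9) bound the contribution of the slope error by
$$
C\eta\,\frac{|z|}{\sqrt{Rh}}\,n^\zeta R_n^{r+1/2}\le C\delta_nR_n^{r+1}\le C.
$$
By Markov's inequality, outside $\mathcal E^c$ and an event of probability $\epsilon$, both the truth and the selected candidate have criterion at most $C/\epsilon$.

Label these two candidates so that $\theta_0\ge\theta_1$. The triangle inequality gives $\langle\sqrt{HRh}\,|F|\rangle\le C/\epsilon$. Suppose that $\theta_0-\theta_1\ge C_0R^{-r-1}$. Lemma A.2 then gives $\langle G(1+\epsilon\sqrt{H/R^{2r+1}})\rangle\le C$. By Jensen's inequality and $\langle\log G\rangle\ge-C$,
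$$
\big\langle\log(1+\epsilon^2H/R^{2r+1})\big\rangle\le C, \tag{A.13}
$$
where $C$ does not depend on $B$.

Let $X(t)=I(R_nt)/R_n^{2r+1}$. This function is decreasing and at most $n$, and $\int_0^1\log(1+X)=1$. Since $\omega\le R_n|\varphi|/(\pi B)$, the left side of (A.13) is at least
$$
\int_0^1\log\big(1+\epsilon^2B\min\{X(t/B),n^\zeta\}\big)dt.
$$
If $X(1/B)\ge1/2$, this is at least $\log(1+\epsilon^2B/2)$. Otherwise $\int_0^{1/B}\log(1+X)\ge1/2$. We have $\log(1+\min(X,n^\zeta))\ge\zeta\log(1+X)$, so the integral is then at least $\zeta B/2$, provided $\epsilon^2B\ge1$. Both bounds contradict (A.13) for large $B$. Hence $|\hat\theta-\theta|\le C_0R^{-r-1}\le C\delta_n$.

**Step 2: $A_n=K_n^2$.** Write $K=K_n$. Take weights $w_i$ proportional to $\min(1,m_i/K)^K$ and summing to one. With $(y)_j$ the falling factorial, put
$$
\hat M_j=\sum_iw_i(y_i)_j/\hat\mu_i^j,\qquad 1\le j\le K.
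$$
The variable $(y_i)_j/\mu_i^j$ has mean $M^{(j)}(0)$ and second moment
$$
\mathrm E\sum_{l=0}^j\binom jl^2l!\,\lambda^{2j-l}\mu_i^{-l}\le(1+j/m_i)^j\le2^j\max(1,K/m_i)^K.
$$
Its weighted average therefore has variance at most $2^je^{-K}$. On $\mathcal E$, replacing $\mu_i$ by $\hat\mu_i$ changes each nonnegative term by a relative amount of at most $e^{j\eta}-1\le2^je^{-\zeta K}$. Here we used $j\eta\le1$ and $e^K\le n$. Consequently the criterion
$$
e^{\zeta K/2}\sum_{j=1}^K4^{-j}\big|\hat M_j-M^{(j)}(0)\big|
$$
has expectation at most $2$ on $\mathcal E$ at the truth.

Outside $\mathcal E^c$ and an event of probability $\epsilon$, the $j$th moments of the truth and the selected candidate thus differ by at most $(C/\epsilon)4^je^{-\zeta K/2}$. The same bound holds for $j>K$, since all moments lie in $[0,1]$. Summing the exponential series gives $|F(z)|\le(C/\epsilon)e^{4|z|-\zeta K/2}$ on $\operatorname{Re}z\ge0$.

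Take $R=K^2/B$, and suppose that the endpoints differ by at least $C_0R^{-r-1}$. On the arc $|\varphi|\le\zeta B/(16K)$ we have $|z|\le\zeta K/16$. There, for large $K$,
$$
G\le(C/\epsilon)K^{2r+2}e^{-\zeta K/4}\le e^{-\zeta K/8}.
$$
As $G\le1$ elsewhere, $\langle\log G\rangle\le-\zeta^2B/(128\pi)$. This contradicts Lemma A.2 for large $B$. Hence $|\hat\theta-\theta|\le C\delta_n$.

**Step 3: $A_n=T_n$.** Write $T=T_n$ and $V=T^{r+1}=1/\delta_n$. Assign each firm with $m_i\ge T^2$ to the class $\omega$, defined as the largest power of two not exceeding $\min(\sqrt{m_i},V)/B$. Let $n_\omega$ be the class size. Over the occupied classes,
$$
\omega\ge T/(2B)\ge1,\qquad \sum\omega\le2V/B,\qquad \sum n_\omega\omega\ge V^2/(2B).
$$
Discard the classes with $n_\omega<V/8$. The remaining classes satisfy
$$
\Sigma:=\sum n_\omega\omega\ge V^2/(4B),\qquad \sum\omega/n_\omega\le16/B.
$$

Choose $c_1,\dots,c_{r+1}$ to solve the Vandermonde system $\sum_jc_jj=1$ and $\sum_jc_jj^{-q}=0$ for $0\le q<r$. By (A.9), for $s\ge1$ the function $\log(sM(s))-\theta s$ equals a polynomial in $1/s$ of degree less than $r$, plus $O(s^{-r})$. The polynomial is zero when $r=0$. Therefore
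$$
\sum_jc_j\log\big(j\omega M(j\omega)\big)=\omega\theta+O(\omega^{-r}).
$$
Let $\hat M_\omega$ be the average of $\hat Y_i$ over class $\omega$, and define
$$
\hat\theta=\frac1\Sigma\sum_\omega n_\omega\sum_jc_j\log\big(j\omega\hat M_\omega(j\omega)\big).
$$

Write $\hat M_\omega(j\omega)/M(j\omega)=1+e_{\omega j}+e'_{\omega j}$, where $e_{\omega j}$ is the relative error obtained with the true $\mu_i$. Within a class, $\omega^2\le m_i$ and $\eta\omega\le1$. Hence (A.9), (A.11) and (A.12) give
$$
\mathrm E\,e_{\omega j}=0,\qquad \mathrm E\,e_{\omega j}^2\le C\omega/n_\omega,\qquad \mathrm E[1_{\mathcal E}|e'_{\omega j}|]\le C\eta\omega.
$$
Outside $\mathcal E^c$ and an event of probability $C/B\le\epsilon/2$, all these errors have modulus at most $1/4$. Then $\log(1+e+e')=e+O(e^2+|e'|)$, and $\hat\theta-\theta$ has four parts:

- The bias is at most $C(2B/T)^{r+1}$.
- The linear term has mean zero and, by independence across classes, variance at most $C/\Sigma$.
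- The quadratic term is bounded by a variable with mean at most $C\sum\omega/\Sigma\le C/V$.
- The slope term is bounded by a variable whose mean on $\mathcal E$ is at most $C\eta\le C/V$.

Markov's inequality now gives $|\hat\theta-\theta|\le C/V=C\delta_n$ outside a further event of probability $\epsilon/2$. ∎

### A.4 Calculations for Section 4

**Common exposure.** Let $1\le m\le n^{1/(r+1)}$, and let $R$ be a fixed multiple of $\sqrt m\log^{3/2}n$. Then $Z=\log(n/R^{2r+1})\asymp\log n$, and the left side of (2.1) is
$$
\int_0^1\log\big(1+e^{Z-R^2t^2/m}\big)dt\asymp\sqrt m\,Z^{3/2}/R.
$$
Thus $R_n\asymp\sqrt m\log^{3/2}n$, while $T_n\le\sqrt m$. If $m\ge\log n$, then $K_n^2\le\log^2n\le CR_n$. If $m\le\log n$, solving $k\log(ek/m)=\log n$ gives $K_n\asymp\log n/\log(e\log n/m)$, and then $R_n\le CK_n^2$.

**Power-law exposures.** Comparison with an integral gives $I(\omega)\le\Gamma(1+\gamma)n\omega^{-2\gamma}$. Hence $R_n\le Cn^{1/(2r+2\gamma+1)}$. For $\omega\ge1$, the number of firms with $\sqrt{m_i}\ge\omega$ is $N(\omega)=\lfloor n\omega^{-2\gamma}\rfloor$. With $V=T^{r+1}$, the inequality defining $T_n$ reads
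$$
TN(T)+\int_T^VN(\omega)d\omega\ge V^2.
$$
The left side is bounded above by a multiple of

- $nT^{1-2\gamma}$ if $\gamma>1/2$;
- $n(1+r\log T)$ if $\gamma=1/2$;
- $nV^{1-2\gamma}$ if $\gamma<1/2$.

These orders are attained when $N(T)\ge1$ in the first case and $N(V)\ge1$ in the others, as holds at the crossing point. Equating them to $V^2$ gives the entries of Table 1 for $T_n^{-r-1}$. In each case $\max(R_n,K_n^2)\le CT_n$. Only the $N(T_n)$ largest firms enter this inequality, which proves the claim in Section 4.2.

**Pooled strata.** Since $J_l^2\le a$, the common-exposure calculation shows that each stratum has resolution of order $a$, also after its size is squared. For the pooled sample, take $R=3La/16$. The intervals $(a/(8J_l),a/(2J_l)]$ are disjoint and lie in $[0,R]$. On the $l$th interval, $\log I(\omega)\ge3J_l/4$. For large $L$ we also have $(2r+1)\log R\le J_l/4$. Each interval therefore contributes at least $(J_l/2)\cdot3a/(8J_l)=3a/16$ to $\int_0^R\log(1+I(\omega)/R^{2r+1})d\omega$. The total is at least $R$, so $R_n\ge3La/16$.
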